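\documentclass[reqno]{amsart}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{How Many States Does Quick Simulation in Every Site Order Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete random fields that can be simulated in one pass, in every site order, when each site consults only its previously simulated neighbors. Whether such a field can correlate all neighbors turns out to depend on the number of states. On a site space without triangles, it is necessary and sufficient that each site have more states than neighbors. On an image with the eight-neighbor system, the threshold is five states. For square neighborhoods of radius $\ell$ it has exact order $\log \ell$, whereas on a line five states suffice for every radius. The sufficiency results come with a closed-form algorithm that matches arbitrary positive marginals and all sufficiently small covariances between neighbors. For the same site spaces, with no limit on the number of states, we also determine the closure of the set of attainable covariance matrices.
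\end{abstract}

\section{Introduction}

Random fields serve as models for images, textures and other spatial data, and most of their uses require simulation (see Winkler \cite{Winkler}). The usual tool is the Gibbs sampler, which needs many sweeps and gives an approximate sample. Sequential methods, such as Pickard's \cite{Pickard}, finish in one pass but are tied to particular site orders. This matters in restoration problems, where the known sites must come first and are not chosen by the user.

Wu, Kouritzin and Newton \cite{WKN} (see also \cite{KNW}) build one-pass fields, the KNW fields, from prescribed marginal probability mass functions (pmfs) $\pi_s$ and covariances $\beta_{s,t}$. They characterize invariance under the site order when all sites are neighbors. For a general neighborhood system, they propose at the end of their Section 5 to visit the sites in any order and to condition only on the neighbors already visited. They assert that this always produces one and the same Markov random field. The assertion fails on a path of three sites (Example \ref{ex:path}). A later note \cite{Kouritzin} studies the permutation property after completing the graph, so that a site may consult all earlier sites.

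We ask when \emph{any} algorithm can do what was proposed, and call the resulting fields \textbf{order-free}. The underlying property, that every marginal is Markov for the induced neighborhood system, is the strong Markov property of Moussouris \cite{Moussouris}. Paget \cite{Paget} expresses such fields through their clique marginals. Boege et al.\ \cite{Boege} study Gaussian vectors with prescribed zeros in both the covariance matrix and its inverse, and their Example 2.15 shows that one edge of a three-site path must then be uncorrelated. We have not found in this literature an answer to the existence question: how many states must an order-free field have if all neighbors are to be correlated?

In this paper we answer that question for the standard site spaces. If there are no triangles, the threshold at a site is its number of neighbors plus one (Proposition \ref{prop:exact}). The field then has the form
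\begin{equation}\label{eq:intro}
\Pi(x)=\prod_{s}\pi_s(x_s)\prod_{\text{neighbors }\{s,t\}}\Big(1+\beta_{s,t}\,f_s^{\{s,t\}}(x_s)\,f_t^{\{s,t\}}(x_t)\Big),
\end{equation}
with no normalizing constant. Our main result concerns the square neighborhoods of radius $\ell$ used for images in \cite{WKN}. Let $d(\ell)$ be the least number of states that allows all neighbors to be correlated on images of every size. Then $d(1)=5$ and
\begin{equation}\label{eq:main}
\tfrac1{100}\log_2\ell\;<\;d(\ell)\;\le\;4\lceil\log_2(\ell+1)\rceil+5
\end{equation}
(Propositions \ref{prop:upper} and \ref{prop:lower}). The growth is a planar effect, since five states suffice on a line for every $\ell$. Finally, Proposition \ref{prop:cone} shows that on these site spaces the covariance matrices of order-free fields are, up to closure, the sums of positive semidefinite matrices supported on cliques.

Section \ref{se:notation} fixes notation and states the construction, Proposition \ref{prop:main}. Section \ref{se:algorithm} turns it into an algorithm, and Section \ref{se:applications} applies it to lines and images. Section \ref{se:constraints} proves the constraints that every order-free field obeys. The proofs of Lemma \ref{lem:product} and Proposition \ref{prop:main} are in Section \ref{se:appendix}, the Appendix.

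\section{Notation and Background}\label{se:notation}

Let $S$ be a finite set of \textbf{sites} with a \textbf{neighborhood system} $\partial$, so that $s\notin\partial(s)$, and $t\in\partial(s)$ if and only if $s\in\partial(t)$. Two distinct sites that are not neighbors are \textbf{non-neighbors}. A \textbf{clique} is a set of sites containing no two non-neighbors. Site $s$ has a finite state space $\mathbf X_s\subset\mathbb R$ with $d_s\ge2$ elements. As in \cite{WKN}, a \textbf{random field} is a strictly positive pmf $\Pi$ on $\prod_s\mathbf X_s$. Its coordinates are $X_s$, its marginals are $\pi_s$, and $\Pi(x_U)$ abbreviates $\Pi(X_U=x_U)$.

\begin{defn}
A random field is \textbf{order-free} if
\begin{equation}\label{eq:free}
\Pi(x_s\,|\,x_U)=\Pi(x_s\,|\,x_{U\cap\partial(s)})
\end{equation}
for all $s\in S$, all $U\subseteq S\setminus\{s\}$ and all $x$.
\end{defn}

By the multiplication rule, (\ref{eq:free}) holds exactly when, in every site order, $\Pi$ can be generated by drawing each site from a pmf that depends on the earlier states only through the earlier neighbors. Taking $U=S\setminus\{s\}$ shows that an order-free field is a Markov random field.

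It is convenient to add a symbol $*$, meaning ``not observed''. A \textbf{partial configuration} is an element $y$ of $\prod_s(\mathbf X_s\cup\{*\})$, and we write
\[
\Pi(y)=\Pi(X_s=y_s\text{ for all }s\text{ with }y_s\ne *).
\]
Let $y^{s\to x}$ denote $y$ with $y_s$ replaced by $x$.

\begin{lem}\label{lem:product}
The following are equivalent for a random field $\Pi$.
\begin{enumerate}
\item $\Pi$ is order-free.
\item For all non-neighbors $s,t$ and all $K\subseteq S\setminus\{s,t\}$, the variables $X_s$ and $X_t$ are conditionally independent given $X_K$.
\item For all non-neighbors $s,t$, once the other coordinates of a partial configuration $y$ are fixed, $\Pi(y)$ is a function of $y_s$ times a function of $y_t$.
\end{enumerate}
\end{lem}

\begin{examp}\label{ex:path}
Take the path $1-2-3$ with states $\pm1$, all marginal and auxiliary pmfs of \cite{WKN} uniform, and $\beta_{1,2}=\beta_{2,3}=\beta\in(0,\frac12)$. The KNW rule for a site $s$ with one simulated neighbor $t$ is $\Pi(x_s|x_t)=\frac12(1+\beta x_sx_t)$. The order $1,2,3$ therefore gives $\cov(X_1,X_3)=\beta^2$. In the order $1,3,2$, site $3$ has no simulated neighbor, so $\cov(X_1,X_3)=0$. Lemma \ref{lem:orth} will show that no other binary rule can repair this.
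\end{examp}

Our fields are assembled from two kinds of blocks.

\begin{defn}
A \textbf{clique block} is a clique $C$. It \textbf{covers} all pairs in $C$ and has \textbf{cost} $1$ at each site of $C$.

A \textbf{ladder block} consists of distinct sites $b_1,\dots,b_k$ and sets $A_1,\dots,A_k\subseteq S\setminus\{b_1,\dots,b_k\}$ such that $\{b_1,\dots,b_j\}\cup A_j$ is a clique for every $j$. It covers the pairs $\{b_j,a\}$ with $a\in A_j$. It has cost $2$ at each $b_j$ and cost $1$ at each site of $\bigcup_jA_j$.

A \textbf{cover} is a finite family of blocks that together cover all pairs of neighbors. Its \textbf{load} at $s$ is the sum of the costs at $s$ of the blocks containing $s$.
\end{defn}

Fix positive pmfs $\pi_s$ and a cover whose load at each $s$ is at most $d_s-1$. Give each block $B$ containing $s$ a \textbf{run} $R_s^B$ of consecutive states in $\mathbf X_s$, of size equal to its cost at $s$. The load condition lets us choose the runs at $s$ to be disjoint and to avoid the largest state. Let $T_s^B\neq\emptyset$ be the set of states above $R^B_s$.

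If the cost is $1$, put $H^-=R_s^B$ and $H^+=T_s^B$. If the cost is $2$, let $H^-$ and $H^+$ consist of the lower and the upper state of the run, respectively. With $\bar x(H)$ the mean of $\pi_s$ conditioned on $H$, define
\begin{equation}\label{eq:f}
f_s^B=\frac{1}{\bar x(H^+)-\bar x(H^-)}\left(\frac{1_{H^+}}{\pi_s(H^+)}-\frac{1_{H^-}}{\pi_s(H^-)}\right),\qquad f_s^B(*)=0 .
\end{equation}
If the cost is $2$, define also
\begin{equation}\label{eq:u}
u_s^B(x)=\begin{cases}
1,& x=*\text{ or }x\text{ is below }R_s^B,\\
0,& x\in R_s^B,\\
\pi_s(R_s^B\cup T_s^B)/\pi_s(T_s^B),& x\in T_s^B .
\end{cases}
\end{equation}

Now let numbers $\beta_{s,t}=\beta_{t,s}$ be given for all neighbors $s,t$. Assign each such pair to one block that covers it. Put $\beta^B_{s,t}=\beta_{s,t}$ for that block and $\beta^B_{s,t}=0$ for the others. For clique blocks and ladder blocks respectively, let
\begin{align}
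\Phi_B(y)&=1+\sum_{\{s,t\}\subseteq C}\beta^B_{s,t}\,f^B_s(y_s)\,f_t^B(y_t),\label{eq:clique}\\
\Phi_B(y)&=1+\sum_{j=1}^k\Big(\prod_{i<j}u^B_{b_i}(y_{b_i})\Big)f^B_{b_j}(y_{b_j})\sum_{a\in A_j}\beta^B_{b_j,a}\,f_a^B(y_a).\label{eq:ladder}
\end{align}

\begin{prop}\label{prop:main}
Assume that the cover has load at most $d_s-1$ at every site $s$. Assume also that all $\Phi_B$ are positive on all partial configurations, which is the case when the $\beta_{s,t}$ are sufficiently small. Then there is an order-free random field with
\begin{equation}\label{eq:field}
\Pi(y)=\prod_{s:\,y_s\ne *}\pi_s(y_s)\prod_B\Phi_B(y)
\end{equation}
for every partial configuration $y$. It has marginals $\pi_s$, and $\cov(X_s,X_t)=\beta_{s,t}$ for all neighbors $s,t$.
\end{prop}

\begin{rem}
The factor (\ref{eq:clique}) has the same second-order form as the permutable KNW field on a clique. To multiply such factors, we use a classical property of Haar-type martingale differences: a product of distinct ones has mean zero. The factor (\ref{eq:ladder}) is a decision list. It scans $b_1,b_2,\dots$ until a state falls in its run, and only then looks at the corresponding $A_j$. This lets one block cover pairs from many different cliques.
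\end{rem}

We say that the state spaces \textbf{allow matching} if, for every choice of positive pmfs $\pi_s$, there is $\varepsilon>0$ such that all covariances $|\beta_{s,t}|<\varepsilon$ between neighbors are attained by an order-free field with marginals $\pi_s$. By Proposition \ref{prop:main}, a cover with loads at most $d_s-1$ guarantees this.

\section{Algorithm for Simulating in Any Site Order}\label{se:algorithm}

Start with the partial configuration $y$ that holds the known states, if any, and is $*$ elsewhere. Repeat until no $*$ remains:
\begin{enumerate}
\item Choose any site $s$ with $y_s=*$. Let $z$ equal $y$ on $\partial(s)$ and $*$ elsewhere.
\item For $x\in\mathbf X_s$, compute
\begin{equation}\label{eq:cond}
\pi_s(x)\prod_{B\ni s}\frac{\Phi_B(z^{s\to x})}{\Phi_B(z)} .
\end{equation}
\item Draw $x$ from the pmf (\ref{eq:cond}) and set $y_s=x$.
\end{enumerate}
By (\ref{eq:field}) and (\ref{eq:free}), the expression (\ref{eq:cond}) is the conditional pmf of $X_s$ given everything recorded in $y$. The output is therefore an exact sample of $\Pi$ conditioned on the known states.

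\begin{rem}
The algorithms of \cite{WKN} must compute the joint probability of the simulated neighbors, by summation or by recursion. Formula (\ref{eq:cond}) requires no such step.
\end{rem}

\section{Applications to Lines and Images}\label{se:applications}

An $M\times N$ \textbf{image} is the site space $\{0,\dots,M-1\}\times\{0,\dots,N-1\}$. For an integer $\ell\ge1$, two distinct sites are neighbors under $\partial_\ell$ if both of their coordinates differ by at most $\ell$.

\subsection{Nearest Neighbors}\label{ss:nearest}

On any site space, the pairs of neighbors form a cover by clique blocks with load $|\partial(s)|$. Hence $d_s\ge|\partial(s)|+1$ always allows matching, and the field is (\ref{eq:intro}).

\begin{examp}
Take the four-neighbor lattice with $\pi_s$ uniform on $\{1,\dots,5\}$. Give the runs $\{1\},\{2\},\{3\},\{4\}$ to the east, north, south and west edges of each site. The functions (\ref{eq:f}) are
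\[
(-2,\tfrac12,\tfrac12,\tfrac12,\tfrac12),\quad(0,-\tfrac52,\tfrac56,\tfrac56,\tfrac56),\quad(0,0,-\tfrac{10}3,\tfrac53,\tfrac53),\quad(0,0,0,-5,5).
\]
Horizontal edges pair the first with the fourth, and vertical edges pair the second with the third. So all covariances with $|\beta_{s,t}|<\frac1{10}$ are matched, whatever the size of the lattice.
\end{examp}

For the eight-neighbor system $\partial_1$ with $M,N\ge2$, use the $2\times2$ squares as clique blocks. The load at $s$ is the number of diagonal neighbors of $s$, so five states allow matching.

\subsection{Neighborhoods of Arbitrary Radius}

\begin{prop}\label{prop:upper}
On a $1\times N$ image with $\partial_\ell$, the condition $d_s\ge5$ for all $s$ allows matching. On an $M\times N$ image with $\partial_\ell$, the condition $d_s\ge4\lceil\log_2(\ell+1)\rceil+5$ for all $s$ allows matching.
\end{prop}

\begin{proof}
Let $I$ be a set of first coordinates that differ pairwise by at most $\ell$. We first cover the strip $I\times\{0,\dots,N-1\}$, in which adjacency depends only on the second coordinate. Cut $\{0,\dots,N-1\}$ into consecutive intervals $J_0,J_1,\dots$ of length $\ell+1$, the last possibly shorter. Take each $I\times J_n$ as a clique block. For each pair of consecutive intervals, list $I\times J_{n+1}$ as $b_1,b_2,\dots$ with nondecreasing second coordinate, and put $A_j=\partial_\ell(b_j)\cap(I\times J_n)$. Every site of $A_j$ is a neighbor of $b_1,\dots,b_j$, so this is a ladder block. These blocks cover all neighbors in the strip with load at most $1+2+1=4$. This proves the first statement.

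For the second, we use the standard dyadic decomposition (compare \cite{FH}). Write a first coordinate as $n(\ell+1)+i$ with $0\le i\le\ell$, and write $i$ with $L=\lceil\log_2(\ell+1)\rceil$ binary digits. For each $n$, let $I_n$ be the set of all first coordinates with that $n$. For each $n$ and each binary word $w$ of length less than $L$, let $I_{n,w}$ consist of the first coordinates in
\[
\{n(\ell+1)+i:\ i\text{ begins with }w1\}\ \cup\ \{(n+1)(\ell+1)+j:\ j\text{ begins with }w0\}.
\]
Now $n(\ell+1)+i$ and $(n+1)(\ell+1)+j$ differ by at most $\ell$ exactly when $j<i$. So each set $I_n$ or $I_{n,w}$ has diameter at most $\ell$, and any two coordinates within distance $\ell$ lie in a common set. Each coordinate lies in one $I_n$ and in at most one $I_{n,w}$ per digit. Covering the strips over all these sets gives a cover of the image with load at most $4(L+1)$. Apply Proposition \ref{prop:main}.
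\end{proof}

\section{Constraints on Order-Free Fields}\label{se:constraints}

The results of this section apply to all order-free fields, however constructed. First, we bound the number of states by a local count, which is exact for nearest neighbors. Second, we prove the logarithmic lower bound. Third, we determine the attainable covariances.

\begin{defn}
Three distinct sites $a,b,v$ form a \textbf{flat} triple if, for all states,
\begin{equation}\label{eq:flat}
\Pi(x_a,x_b,x_v)\,\pi_a(x_a)\pi_b(x_b)\pi_v(x_v)=\Pi(x_a,x_b)\,\Pi(x_a,x_v)\,\Pi(x_b,x_v).
\end{equation}
\end{defn}

This condition is symmetric in the three sites. In an order-free field, a triple containing two non-neighbors is flat, since these two are independent and also conditionally independent given the third.

\begin{lem}\label{lem:orth}
Let $v,a_1,\dots,a_k$ be distinct sites of a random field. Assume that no $X_{a_i}$ is independent of $X_v$, and that $\{a_i,a_j,v\}$ is flat for all $i\ne j$. Then $d_v\ge k+1$.
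\end{lem}

\begin{proof}
Choose a state $\bar a_i$ such that $g_i(x)=\Pi(X_v=x|X_{a_i}=\bar a_i)/\pi_v(x)$ is not identically $1$. Clearly $\sum_x\pi_v(x)g_i(x)=1$. For $i\neq j$, flatness says that
\[
\Pi(X_v=x\,|\,X_{a_i}=\bar a_i,\,X_{a_j}=\bar a_j)=\pi_v(x)g_i(x)g_j(x),
\]
so $\sum_x\pi_v(x)g_i(x)g_j(x)=1$. Hence $1,g_1-1,\dots,g_k-1$ are nonzero and orthogonal in $L^2(\pi_v)$, a space of dimension $d_v$.
\end{proof}

Let $\alpha(s)$ be the largest size of a subset of $\partial(s)$ in which no two sites are neighbors.

\begin{prop}\label{prop:exact}
Consider the following statements.
\begin{enumerate}
\item The state spaces allow matching.
\item Some order-free field on these state spaces makes every two neighbors dependent.
\item $d_s\ge\alpha(s)+1$ for all $s$.
\end{enumerate}
On every site space, (1) implies (2) and (2) implies (3). All three are equivalent if no three sites are mutual neighbors, in which case $\alpha(s)=|\partial(s)|$. They are also equivalent on an image with $\partial_1$ and $M,N\ge2$, in which case $\alpha(s)=4$ at interior sites.
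\end{prop}

\begin{proof}
Small nonzero covariances give (2) from (1), and Lemma \ref{lem:orth} gives (3) from (2). Without triangles, the cover by pairs has load $|\partial(s)|=\alpha(s)$. For $\partial_1$, the diagonal neighbors of $s$ are pairwise non-neighbors, and each $2\times2$ square containing $s$ is a clique. So the cover by squares in Subsection \ref{ss:nearest} has load exactly $\alpha(s)$. In both cases Proposition \ref{prop:main} gives (1) from (3).
\end{proof}

For $\partial_\ell$ we have $\alpha(s)\le4$ whatever the radius, so (3) cannot detect the growth in (\ref{eq:main}). By Lemma \ref{lem:orth}, a field with few states must have many triples that are not flat. The next lemma limits how such triples can be arranged.

\begin{lem}\label{lem:matching}
Let $v,a_1,b_1,\dots,a_m,b_m$ be distinct sites of an order-free field. Assume that $a_i$ and $b_j$ are non-neighbors whenever $i\ne j$, and that no triple $\{a_i,b_i,v\}$ is flat. Then $m<16d_v$.
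\end{lem}

\begin{proof}
Put $d=d_v$. Discarding pairs if necessary, we suppose that $m=16d$ and derive a contradiction.

Choose states $\bar a_i,\bar b_i$ for which (\ref{eq:flat}) fails at some state of $v$. For $z=(\xi,\eta)\in\{0,1\}^m\times\{0,1\}^m$, let $\mu_z\in\mathbb R^d$ be the conditional pmf of $X_v$ given that $X_{a_i}=\bar a_i$ whenever $\xi_i=1$ and $X_{b_j}=\bar b_j$ whenever $\eta_j=1$. Adding $e_i$ or $e_j'$ to $z$ flips $\xi_i$ or $\eta_j$, respectively. Products, quotients and logarithms of vectors are taken coordinatewise. By the choice of states,
\[
\theta_i:=\log\frac{\mu_{e_i+e_i'}\,\mu_0}{\mu_{e_i}\,\mu_{e_i'}}\ne0 .
\]

Expand $\log\mu_z$ as a multilinear polynomial in $\xi,\eta$. Each coordinate of $\mu_z$ is a quotient of two values of $\Pi$ at partial configurations. By Lemma \ref{lem:product}(3), the mixed second difference of $\log\mu_z$ in $\xi_i$ and $\eta_j$ therefore vanishes for $i\ne j$. So no monomial contains such a product $\xi_i\eta_j$, and
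\[
\log\mu_z=F(\xi)+G(\eta)+\sum_{i=1}^m\xi_i\eta_i\theta_i
\]
for some vector-valued functions $F$ and $G$. Put $\sigma_i(z)=1$ if $\xi_i=\eta_i$, and $\sigma_i(z)=-1$ otherwise. It follows that
\begin{equation}\label{eq:square}
\frac{\mu_{z+e_i}\,\mu_{z+e_j'}}{\mu_z}=\begin{cases}\mu_{z+e_i+e_j'},&i\ne j,\\ \mu_{z+e_i+e_i'}\;e^{-\sigma_i(z)\theta_i},&i=j.\end{cases}
\end{equation}

Consider the $m\times m$ matrix
\[
K_{ij}(z)=\sum_{x\in\mathbf X_v}\frac{(\mu_{z+e_i}-\mu_z)(\mu_{z+e_j'}-\mu_z)}{\mu_z}(x)=\sum_{x\in\mathbf X_v}\frac{\mu_{z+e_i}\,\mu_{z+e_j'}}{\mu_z}(x)-1 .
\]
The first expression shows that its rank is at most $d$. The second, with (\ref{eq:square}), shows that it is diagonal. Hence, for each $z$, at most $d$ indices have $K_{ii}(z)\ne0$.

Call the index $i$ \emph{misread} at $z$ if $\sigma_i(z)\langle\mu_z,\theta_i\rangle\le0$, where the inner product is Euclidean. Suppose $K_{ii}(z)=0$ and put $z'=z+e_i+e_i'$, so that $\sigma_i(z')=\sigma_i(z)$. Since $\mu_{z'}$ is positive, $\theta_i\neq0$, and $e^{-t}>1-t$ for $t\ne0$, equation (\ref{eq:square}) gives
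\[
1=\langle\mu_{z'},e^{-\sigma_i(z')\theta_i}\rangle>1-\sigma_i(z')\langle\mu_{z'},\theta_i\rangle .
\]
Thus $i$ is not misread at $z'$. For each $i$ the map $z\mapsto z'$ is a bijection, so the average over $z$ of the number of misread indices is at most $d$.

At least half of all $z$ therefore have at most $2d$ misread indices. As $z$ varies, the set $\{i:\sigma_i(z)=1\}$ equals each subset of $\{1,\dots,m\}$ equally often. So at least $2^{m-1}$ subsets differ in at most $2d$ elements from a set of the form $\{i:\langle\mu,\theta_i\rangle>0\}$ with $\mu\in\mathbb R^d$.

Any $d+1$ of the vectors $\theta_i$ are linearly dependent, so the sets of this form shatter no $d+1$ indices. The Sauer--Shelah lemma \cite{Sauer} states that such a family has at most $\sum_{j\le d}\binom mj$ members. Using $\sum_{j\le k}\binom mj\le(em/k)^k$ with $k=d$ and $k=2d$, we get
\[
2^{16d-1}\le(16e)^d(8e)^{2d}=(1024\,e^3)^d<2^{15d}.
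\]
This is impossible for $d\ge1$.
\end{proof}

We apply the two lemmas to nested rectangles of many scales and aspect ratios. Such families are familiar from lower bounds for range searching \cite{Chazelle}.

\begin{prop}\label{prop:lower}
Let $M,N\ge2\ell$. If an order-free field on the $M\times N$ image with $\partial_\ell$ makes every two neighbors dependent, then $\max_sd_s>\frac1{100}\log_2\ell$.
\end{prop}

\begin{proof}
Put $d=\max_sd_s$. We may assume $\ell\ge12$. Let $h\ge1$ be the largest integer with $\frac43\cdot9^h\le\ell$, and put $n=9^h$. For $p,q\in\{0,\dots,\ell-1\}^2$, define the sites
\[
a_p=p+(\ell,\ell),\qquad b_q=q .
\]
These two families are disjoint, and $a_p$ is a neighbor of $b_q$ exactly when $p\le q$ in both coordinates.

A \emph{chain} is a triple $(q,r,\omega)$ with
\[
q\in\{\tfrac n3,\dots,\tfrac{4n}3-1\}^2,\qquad r\in\{0,\dots,h-1\},\qquad \omega=(\omega_0,\dots,\omega_{h-1})\in\{1,2\}^h .
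\]
There are $n^2h2^h$ chains. For $0\le k\le h$, put
\[
\delta_k=\delta_k(r,\omega)=\sum_{i=0}^{k-1}\big(\omega_i\,3^{r+i},\ (3-\omega_i)\,3^{h-1-r+i}\big).
\]
Then $\delta_k$ lies in the box $D_{r,k}=\{0,\dots,3^{r+k}-1\}\times\{0,\dots,3^{h-1-r+k}-1\}$. In particular its coordinates are less than $n/3$, so $q-\delta_k\in\{0,\dots,\frac{4n}3-1\}^2$. For $j<k$, call the chain \emph{$(j,k)$-bad} if the triple $\{a_{q-\delta_j},a_{q-\delta_k},b_q\}$ is not flat. Let $\nu$ be the total number of bad pairs $(j,k)$ over all chains.

First, we bound $\nu$ from below. In a given chain, the sites $a_{q-\delta_0},\dots,a_{q-\delta_h}$ are $h+1$ distinct neighbors of $b_q$. Delete one index from each bad pair. By Lemma \ref{lem:orth} at $b_q$, at most $d-1$ indices remain. Therefore
\begin{equation}\label{eq:nulow}
\nu\ge n^2h2^h\,(h+2-d).
\end{equation}

Next, we bound $\nu$ from above. Fix $j<k$ and a point $p$, and consider the chains with $q-\delta_k=p$. Each is determined by $(r,\omega)$. Give it the \emph{label} $\tau=(r,\omega_j,\dots,\omega_{k-1})$. At most $2^{h-(k-j)}$ of these chains share a label. The rectangle
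\[
Q_\tau=p+(\delta_k-\delta_j)+D_{r,j}
\]
depends only on the label, and it contains both $q-\delta_j$ and $q$.

Consider a point of $Q_\tau-p$ in base $3$. Its first coordinate has exactly $r+k$ digits and begins with $\omega_{k-1},\dots,\omega_j$. Its second coordinate has exactly $h-1-r+k$ digits and begins with $3-\omega_{k-1},\dots,3-\omega_j$. In particular $p\notin Q_\tau$. Moreover, for points in rectangles with different labels, the one with the smaller first coordinate has the larger second coordinate, and both inequalities are strict. This follows from the numbers of digits if the values of $r$ differ, and from the leading differing digit otherwise.

Choose one $(j,k)$-bad chain for each label that has one, and take its pair of sites $(a_{q-\delta_j},b_q)$. By the preceding paragraph, all these sites are distinct and differ from $a_p$. Also, the $a$-site of one label and the $b$-site of another are non-neighbors. Lemma \ref{lem:matching} with $v=a_p$ shows that fewer than $16d$ labels have a $(j,k)$-bad chain. Summing over $p$ and over $j<k$ gives
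\begin{equation}\label{eq:nuup}
\nu\le\Big(\frac{4n}3\Big)^2\,16d\sum_{0\le j<k\le h}2^{h-(k-j)}\le\frac{256}9\,d\,n^2h2^h .
\end{equation}

By (\ref{eq:nulow}) and (\ref{eq:nuup}), $h+2<30d$. The choice of $h$ gives $\ell<9^{h+2}$. Hence $d>\frac1{30}\log_9\ell>\frac1{100}\log_2\ell$.
\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower} prove (\ref{eq:main}).

We now remove the limit on the number of states and ask how large the covariances can be. Let $\mathcal K$ be the cone of matrices $\sum_C\Gamma_C$, where $C$ ranges over the cliques and $\Gamma_C$ is positive semidefinite and vanishes outside $C\times C$. This cone is closed, since the trace of the sum bounds each summand.

A graph is \textbf{chordal} if it has no induced cycle of length four or more. We use the following theorem of Agler, Helton, McCullough and Rodman \cite{AHMR}. If a positive semidefinite matrix vanishes at all non-edges of a chordal graph, then it is a sum of positive semidefinite matrices supported on cliques of that graph.

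\begin{prop}\label{prop:cone}
Assume that the sites can be ordered as $s_1,\dots,s_n$ so that each set $F_i=\{s_i\}\cup(\partial(s_i)\cap\{s_{i+1},\dots,s_n\})$ induces a chordal graph. This holds if there are no triangles, and for every image with $\partial_\ell$. Then the covariance matrix of every order-free field lies in $\mathcal K$. Conversely, for $\Sigma\in\mathcal K$ and $\varepsilon>0$, the matrix $\Sigma+\varepsilon I$ is the covariance matrix of an order-free field on suitable finite state spaces.
\end{prop}

\begin{proof}
Without triangles, each $F_i$ is a star. On an image, order the sites lexicographically. The first coordinates in $F_i$ then differ by at most $\ell$, so adjacency in $F_i$ depends only on the second coordinate. Thus $F_i$ induces an interval graph, which is chordal.

Let $X$ be order-free, and let $\mathcal F_i$ be generated by $X_{s_1},\dots,X_{s_i}$. Put $\Sigma^{(i)}=E[\cov(X|\mathcal F_i)]$ and $\Delta_i=E[X|\mathcal F_i]-E[X|\mathcal F_{i-1}]$. Then
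\[
\cov(X)=\sum_{i=1}^n\big(\Sigma^{(i-1)}-\Sigma^{(i)}\big),\qquad \Sigma^{(i-1)}-\Sigma^{(i)}=E[\Delta_i\Delta_i^T].
\]
By Lemma \ref{lem:product}(2), every $\Sigma^{(i)}$ vanishes at pairs of non-neighbors, and $\Delta_i$ vanishes outside $F_i$. So the theorem of \cite{AHMR} applies to each summand, and $\cov(X)\in\mathcal K$.

Conversely, write $\Sigma=\sum_C\Gamma_C$ over the maximal cliques, and let $n_s$ be the number of these that contain $s$. Take finitely valued vectors $Z^C=(Z^C_s)_{s\in C}$ with covariance $\Gamma_C$, for example $\Gamma_C^{1/2}$ applied to independent signs. Choose numbers $\gamma_C>0$ that are linearly independent over $\mathbb Q$, with $\gamma_C^2/4<\varepsilon/n_s$ for all $s$ and $C$.

Let $W_C$ be a long symmetric segment of $\gamma_C\mathbb Z$. For each value $z$ of $Z^C_s$, there is a strictly positive pmf on $W_C$ with mean $z$ and variance $\varepsilon/n_s$. Indeed, positive pmfs with mean $z$ form a convex set. Those concentrated near $z$ have smaller variance than this, and those concentrated near the ends of $W_C$ have larger variance. Given $Z^C$, draw the coordinates of $Y^C$ independently from these pmfs, and do all this independently for different $C$.

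Then $X_s=\sum_{C\ni s}Y^C_s$ has covariance matrix $\Sigma+\varepsilon I$. By the choice of the $\gamma_C$, the value of $X_s$ determines each summand. So the law of $X$ is strictly positive, and $\Pi(y)$ is a product of factors that each involve a single clique. Lemma \ref{lem:product}(3) shows that $X$ is order-free.
\end{proof}

\begin{cor}\label{cor:sos}
Let $c$ be a real even function on $\mathbb Z^2$ that vanishes outside $[-\ell,\ell]^2$, and put $\hat c(\theta)=\sum_zc(z)e^{iz\cdot\theta}$. The matrix $(c(s-t))_{s,t}$ is a limit of covariance matrices of order-free fields on every image with $\partial_\ell$ if and only if $\hat c$ is a finite sum $\sum_j|\hat v_j|^2$, where the $v_j$ are real and supported in $\{0,\dots,\ell\}^2$.
\end{cor}

\begin{proof}
Given such $v_j$, we have $c(s-t)=\sum_j\sum_{w\in\mathbb Z^2}v_j(s-w)v_j(t-w)$, which lies in $\mathcal K$ on every image. Conversely, on the $M\times M$ image write $(c(s-t))$ as a sum of matrices $vv^T$ with $v$ supported on cliques. Every clique lies in a translate of $\{0,\dots,\ell\}^2$, so $M^{-2}\sum_{s,t}c(s-t)e^{i(s-t)\cdot\theta}$ has the required form. It converges to $\hat c$ as $M\to\infty$. The associated Gram matrices have fixed size and trace $c(0)$, so a subsequence converges and represents $\hat c$.
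\end{proof}

\begin{examp}
Some valid stationary covariances are out of reach with any number of states. We follow an idea of Rudin \cite{Rudin}. Motzkin's polynomial $P=x^4y^2+x^2y^4-3x^2y^2+1$ is nonnegative but is not a sum of squares of real polynomials \cite{Motzkin}. With $x=\tan(\theta_1/2)$ and $y=\tan(\theta_2/2)$, the function $\hat c=P/((1+x^2)^2(1+y^2)^2)$ is the spectral density of a covariance supported in $[-2,2]^2$. A representation as in Corollary \ref{cor:sos} with $\ell=2$ would give $P=\sum_j|(1-ix)^2(1-iy)^2\hat v_j|^2$, a sum of squares of polynomials. So on large images no order-free field for $\partial_2$ has this covariance.
\end{examp}

\begin{rem}
We have not optimized the constants in (\ref{eq:main}), and we do not determine the exact threshold on a general site space. Nor do we determine the largest covariances attainable with a given number of states. The range guaranteed by ladder blocks is small when $\ell$ is large, because of the products in (\ref{eq:ladder}).
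\end{rem}

\section{The Appendix}\label{se:appendix}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Assume (1), and let $s,t$ be non-neighbors. Both $\Pi(x_s|x_K,x_t)$ and $\Pi(x_s|x_K)$ equal $\Pi(x_s|x_{K\cap\partial(s)})$, which gives (2). Assuming (2), remove the non-neighbors of $s$ from $U$ one at a time to get (\ref{eq:free}).

Statement (2) says that
\[
\Pi(y)\,\Pi\big((y^{s\to*})^{t\to*}\big)=\Pi(y^{t\to*})\,\Pi(y^{s\to*})
\]
for all non-neighbors $s,t$ and all $y$ with $y_s,y_t\ne*$. This identity is trivial when $y_s=*$ or $y_t=*$. Since $\Pi$ is positive, it is equivalent to (3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $P(y)$ denote the right-hand side of (\ref{eq:field}).

First, we show that $P$ defines a random field. For a block $B$ containing $s$, let $V_s^B$ be the space of functions on $\mathbf X_s$ that vanish below $R_s^B$, are constant on $T_s^B$, and have mean zero under $\pi_s$. It contains $f_s^B$, and it contains $u_s^B-1$ when the cost is $2$.

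Take $k\ge1$ distinct blocks $B_1,\dots,B_k$ containing $s$, listed in increasing order of their runs, and take $g_i\in V_s^{B_i}$. The function $g_k$ is supported on $R^{B_k}_s\cup T^{B_k}_s$, where each of $g_1,\dots,g_{k-1}$ is constant. Hence
\begin{equation}\label{eq:mult}
\sum_{x\in\mathbf X_s}\pi_s(x)\,g_1(x)\cdots g_k(x)=0 .
\end{equation}

Each term of (\ref{eq:clique}) or (\ref{eq:ladder}) has at most one factor involving $y_s$, either $f_s^B$ or $u_s^B$. Since $f_s^B(*)=0$ and $u_s^B(*)=1$, for fixed $y$ we can write
\[
\Phi_B(y^{s\to x})=\Phi_B(y^{s\to*})+g_B(x)\qquad(x\in\mathbf X_s)
\]
with $g_B\in V_s^B$. Multiply over the blocks containing $s$, expand, and use (\ref{eq:mult}). This gives
\[
\sum_{x\in\mathbf X_s}P(y^{s\to x})=P(y^{s\to*}).
\]
Also, $P$ is positive and $P(*,\dots,*)=1$. Summing out the sites one at a time shows that $P$ restricts to a positive pmf $\Pi$ on $\prod_s\mathbf X_s$, and that $\Pi(y)=P(y)$ for every partial configuration.

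Next, we show that $\Pi$ is order-free. Let $s,t$ be non-neighbors and fix the other coordinates of $y$. By Lemma \ref{lem:product}(3), it suffices to show that each $\Phi_B$ depends on at most one of $y_s$ and $y_t$. This is clear unless $B$ is a ladder block containing both sites. For such a block, $f^B_{b_j}u^B_{b_j}=0$ at every state and at $*$. So if $f^B_{b_j}(y_{b_j})\ne0$, all terms of (\ref{eq:ladder}) with index greater than $j$ vanish. The sites $b_j$ form a clique, so up to symmetry there are two cases.

Suppose that $s,t\in\bigcup_jA_j$. Then all the $y_{b_j}$ are fixed, and at most one index $j$ contributes to (\ref{eq:ladder}). The clique $A_j$ contains at most one of $s$ and $t$, as required.

Suppose that $s=b_r$ and $t\in\bigcup_jA_j$. Then $y_s$ appears only in the terms with $j\ge r$. On the other hand, $y_t$ appears only in terms with $j<r$, because for $j\geq r$ every site of $A_j$ is a neighbor of $b_r$. If $f^B_{b_j}(y_{b_j})\ne0$ for some $j<r$, all terms containing $y_s$ vanish. Otherwise all terms containing $y_t$ vanish.

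Finally, we compute the marginals and covariances. If only one coordinate of $y$ differs from $*$, every $\Phi_B(y)$ equals $1$, so the marginals are the $\pi_s$. If only the coordinates at two neighbors $s,t$ differ from $*$, the only surviving term is that of the pair $\{s,t\}$ in its assigned block $B$. Any $u$-factors in this term equal $1$. Hence
\[
\Pi(x_s,x_t)=\pi_s(x_s)\pi_t(x_t)\big(1+\beta_{s,t}f_s^B(x_s)f_t^B(x_t)\big).
\]
By (\ref{eq:f}), $\sum_x\pi_s(x)\,x\,f_s^B(x)=1$, and likewise at $t$. Therefore $E[X_sX_t]=E[X_s]E[X_t]+\beta_{s,t}$.
\end{proof}

\end{document}
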